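\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\title{Testing Quantum Spectra with High Confidence\\ without Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a unitarily invariant property of quantum states can be tested at distance $\epsilon$, with constant error, from $k$ copies. We prove that for any fixed gap $\gamma>0$ it can be tested at distance $\epsilon+\gamma$, with error $\delta$, by a collective measurement on
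$O(k\sqrt{\log(1/\delta)}+\log(1/\delta)+k\log^2k)$ copies. Majority vote uses $k\log(1/\delta)$. The hidden constant is polynomial in $1/\gamma$ and independent of the dimension, and the first two terms are optimal in the worst case. One tester, built on a generating function for quantum collisions, does this for all such properties. When it uses $n$ copies, it also withstands the corruption of $\sqrt{n\log(1/\delta)}$ of them.

For testing whether a $d$-dimensional state is maximally mixed we determine the copy complexity in all three parameters: it is $\Theta((d\sqrt{\log(1/\delta)}+\log(1/\delta))/\epsilon^2)$ for $\epsilon\le1/4$ and $\delta\le 1/3$.
\end{abstract}

\noindent\textbf{Keywords:} Collision Estimation, Quantum Property Testing, Error Reduction

\section{Introduction}

\subsection{Quantum Collision Estimation}

Skorski~\cite{Sko20} proved tail bounds for the collision estimator and deduced that the collision tester reaches error $\delta$ in a single run. His sample size still carries the factor $\log(1/\delta)$ that a majority vote would cost. We ask when a collision statistic can do \emph{better} than voting, and we answer for all properties of the spectrum of a quantum state.

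Let $\rho$ be a state on $\mathbb{C}^d$ with spectrum $\alpha_1\ge\dots\ge\alpha_d$, and write $p_r(\alpha)\triangleq\sum_i\alpha_i^r$. The collision probability $p_2(\alpha)=\Tr\rho^2$ is estimated from $n$ copies by averaging swap operators, which take the place of the indicators $\mathbb{I}(X_i=X_j)$. This average is a function of the outcome of \emph{weak Schur sampling}, a measurement that returns a Young diagram $\lambda$ with $n$ boxes:
\begin{equation}\label{eq:Q}
\tilde Q\triangleq\binom n2^{-1}\sum_{i<j}\mathrm{swap}_{ij}=\binom n2^{-1}\sum_{\square\in\lambda}c(\square).
\end{equation}
Here the \emph{content} $c(\square)$ of a box is its column index minus its row index. Our main statistic is a generating function that contains $\tilde Q$ along with collisions of higher order:
\begin{equation}\label{eq:F}
F_\lambda(z)\triangleq z\prod_{\square\in\lambda}\Big(1-\frac1{(z-c(\square))^2}\Big)=z-\frac nz-\frac{n(n-1)\tilde Q}{z^2}-\cdots
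\end{equation}

A \emph{unitarily invariant property} is a nonempty closed set $\cP$ of spectra in dimension $d$. The distance between two sorted spectra is $\frac12\|\alpha-\beta\|_1$, which equals the trace distance between their unitary orbits. A measurement \emph{tests $\cP$ at distance $\epsilon$ with error $\delta$} if it accepts each state in $\cP$, and rejects each state at distance at least $\epsilon$ from $\cP$, with probability at least $1-\delta$. Collective measurements are allowed. Throughout, $\delta\le1/3$ and $L\triangleq\log(1/\delta)$.

\subsection{Our Contribution}

Given $n$, $\delta$ and a gap $0<\gamma\le1$, put
\[
m\triangleq\lceil\gamma\sqrt n/200\rceil,\qquad s\triangleq C_0\sqrt{nL},\qquad z_x\triangleq\sqrt n\,\big(x+\mathrm{i}(4+|x|/4)\big)\quad(x\in\mathbb R),
\]
where $C_0$ is a large absolute constant. Let $\omega_\alpha(z)$ be the mean of $F_\lambda(z)$ when the spectrum is $\alpha$. We say that a diagram $\lambda$ \emph{fits} $\alpha$ if
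\begin{equation}\label{eq:fit}
\sum_{i\le m}|\lambda_i-n\alpha_i|\le5m\sqrt n+s
\qquad\text{and}\qquad
\sqrt n\int_{\mathbb R}\frac{|F_\lambda(z_x)-\omega_\alpha(z_x)|}{1+|x|}\,dx\le s .
\end{equation}
Vectors are padded with zeros when $m>d$.

\begin{lstlisting}[caption={Canonical Spectrum Tester.},label={lst:tester}]
def test_spectrum($\cP$, $n$, $\gamma$, $\delta$):
  $\lambda\gets$ weak Schur sampling on $n$ copies
  if $\lambda$ fits some $\alpha\in\cP$:
    return True
  return False
\end{lstlisting}

\begin{theorem}[Error Reduction at Square-Root Cost]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cP$ be unitarily invariant and testable at distance $\epsilon$ with error $1/3$ from $k\ge1$ copies. If
\begin{equation}\label{eq:n}
n\ge C\gamma^{-7}\big(k\sqrt L+L+k\log^2(2k)\big),
\end{equation}
then Listing~\ref{lst:tester} tests $\cP$ at distance $\epsilon+\gamma$ with error $\delta$.

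This remains true if an adversary replaces $\lambda$ by any diagram with $n$ boxes within $\ell_1$-distance $2\sqrt{nL}$ of it. In particular, it remains true if an arbitrary channel acts on a set of at most $\sqrt{nL}$ copies before the measurement.
\end{theorem}

\begin{remark}[Intuition: pairs instead of batches]
A majority vote cuts $n$ copies into $n/k$ batches and obtains the error exponent $n/k$. Collisions involve pairs of copies, and $n$ copies contain about $(n/k)^2$ times as many pairs as one batch. For fixed $\gamma$ and $n\gg k\log^2k$, the theorem gives the exponent $\Omega(\min(n^2/k^2,n))$, whatever the original tester does.
\end{remark}

\begin{remark}[Optimality and limitations]
Theorem~\ref{thm:mixed} below shows that the terms $k\sqrt L$ and $L$ are necessary in the worst case. So for small fixed $\epsilon$ and $\gamma$, the bound~\eqref{eq:n} is the best possible general bound once $L\ge\log^4k$. It does not improve on voting when $L=O(\log^2k)$. We have not optimized the power of $\gamma$. We count copies only: the time needed to search for a fitting $\alpha$ depends on $\cP$.
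\end{remark}

\begin{remark}[One tester for all properties]
Listing~\ref{lst:tester} uses neither $k$ nor the original tester. Hence, already at constant error, it is optimal for each individual property up to a factor $O(\log^2k)$ and a fixed gap in the distance.
\end{remark}

\subsubsection{Related Work}

For classical distributions, the birthday estimator without boosting is studied in~\cite{Sko20,Sko26}. Majority vote was shown to be suboptimal for uniformity testing by Huang and Meyn~\cite{HM13} and by Diakonikolas, Gouleakis, Peebles and Price~\cite{DGPP18}, and for closeness and independence testing in~\cite{DGKPP21}. The last two papers ask for the dependence on $\delta$ for general properties. Valiant~\cite{Val11} gave a canonical tester for classical symmetric properties that satisfy a continuity condition. We borrow his plan of learning the large probabilities and matching moments of the small ones. His argument perturbs both hypotheses. We may perturb only the far one, since the given tester need not accept anything outside $\cP$.

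In the quantum setting, Childs, Harrow and Wocjan~\cite{CHW07} studied the collision problem. O'Donnell and Wright~\cite{OW15} showed that testing maximal mixedness with constant error takes $\Theta(d/\epsilon^2)$ copies; see also~\cite{BOW19} and the survey~\cite{MW16}. The upper bounds for mixedness rest on the variance of~\eqref{eq:Q}, and smaller error is then obtained by voting. Estimating the whole spectrum~\cite{OW16,OW17,PSTW26} tests every property, but these algorithms use nearly $d^2$ copies even when $k$ is much smaller. We know of no earlier general improvement on voting for spectrum testers.

\subsubsection{Outline of Techniques}

\paragraph{Concentration on Diagrams.}
A function of $\lambda$ that changes by at most one per box is sub-Gaussian at scale $\sqrt n$. This follows from the quantum Marton inequality of De Palma, Marvian, Trevisan and Lloyd~\cite{DMTL21}. Therefore $\lambda$ fits the true spectrum with probability $1-\delta$, and the rest of the proof concerns two spectra that fit the same diagram.

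\paragraph{A Martingale for the Generating Function.}
The function $1/F_\lambda$ is the Cauchy transform of Kerov's transition measure~\cite{Ker00}. Biane~\cite{Bia01} determined its limit for diagrams whose sides are of order $\sqrt n$. We prove the corresponding equation with an explicit error, uniformly over all spectra, by means of a martingale in the Clebsch--Gordan rule. It shows that the two spectra have almost the same collision probabilities of every order, after their large eigenvalues are smoothly cut off.

\paragraph{Hybrid Spectra.}
We join the large eigenvalues of the spectrum in $\cP$ to the small eigenvalues of the far spectrum. The hybrid is still far from $\cP$. We show that $k$ copies cannot tell it from the spectrum in $\cP$, which is a contradiction. The main step (Proposition~\ref{prop:indist}) bounds the derivatives of the law of $\lambda$ with respect to the power sums $p_r$, using non-Hermitian perturbations of the state.

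\subsection{Applications}

\subsubsection{Application to Mixedness Testing}

The quantum counterpart of uniformity testing is the property $\rho=I/d$. Here a clipped version of~\eqref{eq:Q} removes all the losses in Theorem~\ref{thm:main}.

\begin{theorem}[Optimal Mixedness Tester]\label{thm:mixed}
For $d\ge2$ and $0<\epsilon\le1/4$, the number of copies needed to test $\rho=I/d$ at distance $\epsilon$ with error $\delta$ is
\[
\Theta\Big(\frac{d\sqrt{\log(1/\delta)}+\log(1/\delta)}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with~\cite{OW15}]
Voting with the tester of~\cite{OW15} uses $O(d\log(1/\delta)/\epsilon^2)$ copies. For constant $\epsilon$ and $\delta=2^{-d}$ this is $d^2$, while the true order is $d^{3/2}$.
\end{remark}

\subsubsection{Application to Tolerant Testing}

Since the tester withstands corruptions, it also accepts states that are merely close to $\cP$.

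\begin{corollary}[Price of Tolerance]\label{cor:tol}
Let $\cP,\epsilon,k$ be as in Theorem~\ref{thm:main} and fix $0<\gamma\le1$. For all $\Delta$ below a positive constant depending only on $\gamma$,
\[
O_\gamma\big(k^2\Delta^2+k\log^2(2k)\big)
\]
copies distinguish, with error $1/3$, states within distance $\Delta$ of $\cP$ from states at distance at least $\epsilon+\gamma$.
\end{corollary}

\begin{remark}[Two ends of the trade-off]
Tolerance of order $1/\sqrt k$ costs only a factor $\log^2k$. Small constant tolerance costs at most $O(k^2)$ copies, in every dimension.
\end{remark}

\subsection{Organization}

Section~\ref{sec:prelim} collects known facts and the concentration inequality. Section~\ref{sec:apps} proves the applications, Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Constants written as $C$ or hidden in $O(\cdot)$ are absolute, and may change from line to line.

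\subsection{Weak Schur Sampling}

The facts in this paragraph are standard; see~\cite{MW16,OW15}. Let $\Pi_\lambda$ be the projector onto the $\lambda$-isotypic component of $(\mathbb C^d)^{\otimes n}$, let $\dim\lambda$ be the number of standard tableaux of shape $\lambda$, and let $s_\lambda$ be the Schur polynomial. For every complex matrix $A$,
\begin{equation}\label{eq:schur}
\Tr(\Pi_\lambda A^{\otimes n})=\dim\lambda\cdot s_\lambda(A),
\end{equation}
where $s_\lambda$ is evaluated at the eigenvalues. For $A=\rho$ this defines the law $\SW^n(\alpha)$ of the measured diagram. It is also the law of the RSK shape of a word of $n$ independent letters drawn from $\alpha$. Every tester of a unitarily invariant property can be replaced, with the same error, by a randomized function of $\lambda$. The measurements on nested sets of copies commute and give nested diagrams. On $\rho^{\otimes n}$, given $\lambda$, the diagram of the first $n-1$ copies is $\lambda-\square$ with probability $\dim(\lambda-\square)/\dim\lambda$.

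By nesting, if two states have the same reduced state on $n-j$ of the copies, then their diagrams can be coupled so that
\begin{equation}\label{eq:couple}
\|\lambda-\lambda'\|_1\le2j .
\end{equation}

\begin{proposition}[Rows of the Diagram~\cite{OW16,OW17}]\label{prop:OW}
Let $\lambda\sim\SW^n(\alpha)$.
\begin{enumerate}
\item[(a)] $\E\sum_{i\le m}|\lambda_i-n\alpha_i|\le5m\sqrt n$ for every $m\ge1$.
\item[(b)] $|\E\lambda_i-n\alpha_i|\le2\sqrt n$ for every $i$.
\item[(c)] If $\beta$ majorizes $\alpha$, then $\lambda$ can be coupled with $\mu\sim\SW^n(\beta)$ so that $\mu$ majorizes $\lambda$.
\end{enumerate}
\end{proposition}

\subsection{Adding and Removing a Box}

\begin{proposition}[Kerov's Formula~\cite{Ker00}]\label{prop:kerov}
With the sum taken over removable boxes,
\[
F_\lambda(z)=z-|\lambda|\sum_\square\frac{\dim(\lambda-\square)}{\dim\lambda}\cdot\frac1{z-c(\square)} .
\]
\end{proposition}

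The next statement is the formula for Clebsch--Gordan coefficients in the Gelfand--Tsetlin basis~\cite[Chapter 18]{VK92}, written as a partial fraction expansion.

\begin{proposition}[Clebsch--Gordan Rule]\label{prop:CG}
Let $e\in\mathbb C^d$ be a unit vector and let $U(d-1)$ be its stabilizer. Take a unit vector in the irreducible representation $\lambda$ of $U(d)$ that lies in the representation $\mu$ of $U(d-1)$. Tensor it with $e$ and measure the diagram. Then $\lambda$ gains one box, whose content $c$ satisfies
\[
\E\frac1{z-c}=\frac1{K_{\lambda,\mu}(z)},\qquad
K_{\lambda,\mu}(z)\triangleq\frac{\prod_{i\le d}(z-\lambda_i+i-1)}{\prod_{j<d}(z-\mu_j+j)} .
\]
\end{proposition}

Adding a box of content $c$ to $\lambda$ multiplies $K_{\lambda,\mu}$ by $1-1/(z-c)$. Adding it to $\mu$ multiplies $K_{\lambda,\mu}$ by $1+1/(z-c)$. Since $K_{\emptyset,\emptyset}=z$, we have $K_{\mu,\mu}=F_\mu$.

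\subsection{Concentration on Diagrams}

\begin{lemma}[Lipschitz Functions of Diagrams]\label{lem:conc}
Let $f$ be a real function on diagrams with $n$ boxes such that $|f(\lambda)-f(\mu)|\le\|\lambda-\mu\|_1$. For $\lambda\sim\SW^n(\alpha)$ and $t\ge0$,
\[
\Pr[f(\lambda)\ge\E f+t]\le\exp(-t^2/2n).
\]
In particular, $f(\lambda)$ has variance $O(n)$.
\end{lemma}

\begin{proof}
We follow~\cite{DMTL21}. Extend $f$ to a $1$-Lipschitz function on all diagrams. Let $H=\sum_\lambda f(\lambda)\Pi_\lambda$, and let $H_i$ be the analogous observable on the copies other than the $i$-th. They commute, and nesting gives $\|H-H_i\|\le1$.

Let $\Pi$ be the projector of our event and let $P>0$ be its probability. Since $\Pi$ commutes with $\rho^{\otimes n}$, the state $\tau=\Pi\rho^{\otimes n}/P$ has relative entropy $D(\tau\|\rho^{\otimes n})=\log(1/P)$. Write
\[
\tau-\rho^{\otimes n}=\sum_iX_i,\qquad X_i=(\tau_{\le i}-\tau_{<i}\otimes\rho)\otimes\rho^{\otimes(n-i)} .
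\]
The partial trace of $X_i$ over copy $i$ vanishes, so $\Tr(HX_i)=\Tr((H-H_i)X_i)\le\|X_i\|_1$. The numbers $D_i=D(\tau_{\le i}\|\tau_{<i}\otimes\rho)$ add up to $\log(1/P)$. By Pinsker's inequality,
\[
t\le\sum_i\Tr(HX_i)\le\sum_i\sqrt{2D_i}\le\sqrt{2n\log(1/P)} .\qedhere
\]
\end{proof}

\section{Applications}\label{sec:apps}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
\emph{Upper bound.} Let $u$ be the uniform spectrum. We choose large constants $C_1,C_2,C_3$ in this order, and take $n\ge C_3(d\sqrt L+L)/\epsilon^2$.

Suppose first that $d^2\le C_2L$. By Proposition~\ref{prop:OW}(a) and Lemma~\ref{lem:conc}, with probability $1-\delta$ we have $\|\lambda-n\alpha\|_1\le5d\sqrt n+\sqrt{2nL}<\epsilon n$. It suffices to accept when $\|\lambda-nu\|_1<\epsilon n$.

Now let $d^2>C_2L$. We use a clipped statistic, as in~\cite{GP22}, and a reduction by majorization, as in~\cite{DGPP18}. Let $\operatorname{clip}$ be the projection onto $[-1,1]$ and define
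\[
f(\lambda)\triangleq\sum_{\square\in\lambda}\operatorname{clip}\Big(\frac{c(\square)-n/d}{C_1\sqrt n}\Big).
\]
This function is $1$-Lipschitz. It is monotone under majorization, because moving a box to a higher row increases its content.

Put $\epsilon_0=\min(\epsilon,d/\sqrt n)$. Let $\beta^*$ have $\lfloor d/2\rfloor$ entries equal to each of $(1\pm\epsilon_0)/d$, and one entry $1/d$ if $d$ is odd. If $\beta$ is $\epsilon$-far from $u$, the concave sequence $j\mapsto\sum_{i\le j}(\beta_i-1/d)$ vanishes at $0$ and $d$ and has maximum at least $\epsilon$. It is therefore at least $\epsilon\min(j,d-j)/d$, so $\beta$ majorizes $\beta^*$. Proposition~\ref{prop:OW}(c) gives $\E_\beta f\ge\E_{\beta^*}f$.

Let $\alpha\in\{u,\beta^*\}$, so that $|n\alpha_i-n/d|\le\sqrt n$. With probability at least $0.9$,
\[
\max_{i\le d}|\lambda_i-n/d|\le(C_1-1)\sqrt n\quad\text{and}\quad\lambda\text{ has at most }(C_1-1)\sqrt n\text{ rows}.
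\]
The first claim follows from Proposition~\ref{prop:OW}(b) and Lemma~\ref{lem:conc} applied to $\lambda_1$ and $\lambda_d$. The second holds because a random word has a strictly decreasing subsequence of length $j$ with probability at most $\binom nj/j!$.

On this event no box is clipped from above. If $n\le d^2$, none is clipped from below. If $n>d^2$, every cell of the first $d$ rows that would be clipped from below belongs to $\lambda$. In both cases $f=f_0+\binom n2\tilde Q/(C_1\sqrt n)$, where $f_0$ depends only on $n$ and $d$.

Expanding the square of the sum of swaps gives
\[
\mathbf{Var}\Big[\tbinom n2\tilde Q\Big]=\tbinom n2(1-p_2^2)+n(n-1)(n-2)(p_3-p_2^2)\le2n^2,
\]
since $p_3-p_2^2\le\sum_i\alpha_i(\alpha_i-1/d)^2\le1/n$. Thus, with probability at least $3/4$, $f$ is within $O(\sqrt n)$ of $f_0+\binom n2p_2(\alpha)/(C_1\sqrt n)$. By Lemma~\ref{lem:conc}, so is its mean. As $p_2(\beta^*)-p_2(u)\ge\epsilon_0^2/2d$, we obtain
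\[
\E_\beta f-\E_uf\ge\Omega(\sqrt n)\cdot\min(n\epsilon^2/d,\,d)-O(\sqrt n)>2\sqrt{2nL}.
\]
By Lemma~\ref{lem:conc}, accepting when $f<\E_uf+\sqrt{2nL}$ has error at most $\delta$.

\emph{Lower bound.} We use the second-moment method, as in~\cite{OW15}. For a Haar-random unitary $U$ of size $\lfloor d/2\rfloor$, let $Z_U=\left(\begin{smallmatrix}0&U\\U^\dagger&0\end{smallmatrix}\right)$, padded with zeros if $d$ is odd. The state $\rho_U=(I+3\epsilon Z_U)/d$ is $\epsilon$-far from $I/d$. Put $\bar\rho=\E\rho_U^{\otimes n}$ and $x=9n\epsilon^2/d$. Using the standard bound $\E|\Tr U|^{2j}\le j!$, we get
\[
d^n\Tr\bar\rho^2=\E\Big(1+\frac{18\epsilon^2}d\re\Tr U\Big)^n\le\E e^{2x\re\Tr U}=\sum_j\frac{x^{2j}\,\E|\Tr U|^{2j}}{j!^2}\le e^{x^2}.
\]
If $0\le R\le I$ is the rejection operator of a tester, then $(1-\delta)^2\le(\Tr R\bar\rho)^2\le\Tr R\cdot\Tr\bar\rho^2\le\delta e^{x^2}$. Hence $n=\Omega(d\sqrt L/\epsilon^2)$. Moreover $D(\rho_U\|I/d)\le9\epsilon^2$, so data processing gives $9n\epsilon^2\ge(1-2\delta)\log\frac{1-\delta}\delta=\Omega(L)$.
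\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
Run Listing~\ref{lst:tester} with $L=3+100n\Delta^2$. Condition~\eqref{eq:n} holds if $\Delta\gamma^{-7/2}$ is small enough and $n$ is a large multiple of $\gamma^{-14}k^2\Delta^2+\gamma^{-7}k\log^2(2k)$. Far states are then rejected with probability at least $1-e^{-3}$.

Let $\beta$ be within distance $\Delta$ of $\alpha\in\cP$. Take both states diagonal, and couple the two random words so that they differ in at most $n\Delta$ positions on average. By~\eqref{eq:couple} and Markov's inequality, the diagrams are within $20n\Delta\le2\sqrt{nL}$ with probability at least $0.9$. So $\beta$ is rejected with probability at most $0.1+e^{-3}<1/3$.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}

\subsection{The Diagram Fits the True Spectrum}

For $z=z_x$ write $y=\im z$. Then $y\ge4\sqrt n$, $y\ge\sqrt n(1+|x|)/4$ and $|z|\le5y$. By Proposition~\ref{prop:kerov}, diagrams with at most $n$ boxes satisfy
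\begin{equation}\label{eq:Fbounds}
|F_\lambda(z)-z|\le n/y\le y,\qquad\im F_\lambda(z)\ge y,\qquad|F_\lambda'(z)-1|\le1/16 .
\end{equation}
Adding a box changes $F_\lambda(z)$ by $|F_\lambda(z)|/|z-c|^2\le6/y$. Passing through $\lambda\cap\mu$, we get
\begin{equation}\label{eq:Flip}
|F_\lambda(z)-F_\mu(z)|\le6\|\lambda-\mu\|_1/y .
\end{equation}
In particular, Lemma~\ref{lem:conc} gives $\E|F_\lambda(z)-\omega_\alpha(z)|^2=O(n/y^2)$.

\begin{lemma}[Fitting]\label{lem:fit}
Let $\lambda\sim\SW^n(\alpha)$. With probability at least $1-\delta$, every diagram with $n$ boxes within distance $2\sqrt{nL}$ of $\lambda$ fits $\alpha$.
\end{lemma}

\begin{proof}
The first statistic in~\eqref{eq:fit} is $1$-Lipschitz, and its mean is at most $5m\sqrt n$. By the bounds above and $\int(1+|x|)^{-2}dx=2$, the second is $48$-Lipschitz and has mean $O(\sqrt n)$. Apply Lemma~\ref{lem:conc} and take $C_0$ large.
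\end{proof}

\subsection{An Equation for the Mean}

Define $S_\alpha(\omega)\triangleq\sum_in\alpha_i/(\omega-n\alpha_i)$.

\begin{lemma}[Self-Consistent Equation]\label{lem:self}
For every spectrum $\alpha$ and every $z=z_x$, the mean $\omega=\omega_\alpha(z)$ satisfies
\[
|z-\omega-S_\alpha(\omega)|=O(\sqrt n/y).
\]
\end{lemma}

\begin{proof}
Regard $\rho^{\otimes n}$ as a random word of eigenvectors. Let $c$ be the content of the box contributed by the last copy, and let $g_b$ be the mean of $1/(z-c)$ given that the last letter is $b$. Proposition~\ref{prop:kerov} gives $\omega=z-\sum_bn\alpha_bg_b$. Fix $b$, and put $a=n\alpha_b$ and $W=\omega-a$. It suffices to show that
\begin{equation}\label{eq:gb}
|g_b-1/W|=O\big(1/(y\sqrt n)\big).
\end{equation}
By~\eqref{eq:Fbounds} we have $|W|\ge y$ and $|W|\ge a-6y$. Hence $|W|\ge a/7$.

Suppose that $N$ of the first $n-1$ letters equal $b$, so $N\sim\mathsf{Binom}(n-1,\alpha_b)$. First measure the diagram $\mu$ of the other $n-1-N$ copies. Then add the copies with letter $b$ one at a time, the $n$-th copy last, and measure the diagram after each step. These measurements commute, so they do not change the law of $c$. The state stays of type $\mu$ under the stabilizer of the eigenvector $b$. Thus Proposition~\ref{prop:CG} describes every step.

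Let $K_j$ be the value of $K_{\cdot,\mu}(z)$ after $j$ steps, and let $c_j$ be the content added in step $j$. Then
\[
K_0=F_\mu(z),\qquad K_{j+1}=K_j-\frac{K_j}{z-c_{j+1}},\qquad\E\Big[\frac1{z-c_{j+1}}\,\Big|\,\text{past}\Big]=\frac1{K_j},\qquad g_b=\E\frac1{K_N}.
\]
So, given the word and $\mu$, the sequence $K_j+j$ is a martingale. Since $|z-c|^{-2}=-y^{-1}\im\frac1{z-c}$, its increment has conditional variance $\im K_j/y-1$. This shows that $\im K_j\ge y$. Also, $\im K_j$ has mean $\im K_0\le2y$, so
\[
\E|K_N+N-K_0|^2\le\E N\le a .
\]

Extend the diagram of the first $n-1$ copies by one box to a diagram $\lambda\sim\SW^n(\alpha)$. By~\eqref{eq:Flip}, $|F_\mu-F_\lambda|\le6(N+1)/y$. Now decompose
\[
K_N-W=(K_N+N-K_0)+(F_\mu-F_\lambda)+(F_\lambda-\omega)+(a-N).
\]
The first and third terms have mean zero, and the fourth has mean $\alpha_b$. Using $a\le n\le y^2$, we obtain
\[
|\E(K_N-W)|=O(1+a/y)=O\Big(\frac{|W|^2}{y\sqrt n}\Big),\qquad
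\E|K_N-W|^2=O(1+a)=O\Big(\frac{|W|^2}{\sqrt n}\Big).
\]
Since $|K_N|\ge y$, the bound~\eqref{eq:gb} follows by taking expectations in
\[
\frac1{K_N}-\frac1W=-\frac{K_N-W}{W^2}+\frac{(K_N-W)^2}{W^2K_N}.\qedhere
\]
\end{proof}

\subsection{Collision Probabilities of Small Eigenvalues}

For $B\ge1$ and $n\ge3$ define
\[
\chi(v)\triangleq e^{-nv^2/B^2},\quad v_0\triangleq B\sqrt{\frac{\log n}n},\quad\bar\chi(v)\triangleq\chi(v)\mathbb I(v\le v_0),\quad b_r\triangleq B\sqrt{\frac{\min(r,\log n)}n}.
\]
The \emph{truncated collision probabilities} are $Q_r(\alpha)\triangleq\sum_{i\le d}\bar\chi(\alpha_i)\alpha_i^r$ for $r\ge0$. Zero eigenvalues count in $Q_0$.

\begin{lemma}[Fitting Spectra Have Close Collision Probabilities]\label{lem:moments}
If one diagram fits both $\alpha$ and $\beta$, then
\[
|Q_0(\alpha)-Q_0(\beta)|\le C\sqrt L,\qquad|Q_r(\alpha)-Q_r(\beta)|\le\sqrt L\,(Cb_r)^r\quad(r\ge1).
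\]
\end{lemma}

\begin{proof}
The function $S_\beta$ is $1$-Lipschitz on the half-plane $\im\omega\ge4\sqrt n$. So Lemma~\ref{lem:self} gives, at each $z_x$,
\[
|S_\alpha(\omega_\alpha)-S_\beta(\omega_\alpha)|\le2|\omega_\alpha-\omega_\beta|+O(1/(1+|x|)).
\]
Together with~\eqref{eq:fit}, this yields
\begin{equation}\label{eq:Sint}
\int_{\mathbb R}\frac{|(S_\alpha-S_\beta)(\omega_\alpha(z_x))|}{1+|x|}\,dx=O(\sqrt L).
\end{equation}

By~\eqref{eq:Fbounds}, the curve $w(x)=\omega_\alpha(z_x)/\sqrt n$ has speed at most $2$ and stays within $1/4$ of $z_x/\sqrt n$. It lies in the upper half of the region $\mathcal R=\{|\im w|\le5+|\re w|/2\}$. Let $f$ be entire, with $|f(w)|\le\Lambda/(1+|w|)$ on $\mathcal R$. Integrate $f(w)$ against
\[
\frac{(S_\alpha-S_\beta)(\sqrt n\,w)}{\sqrt n}=\sum_i\frac{\alpha_i}{w-\sqrt n\alpha_i}-\sum_i\frac{\beta_i}{w-\sqrt n\beta_i}
\]
along the curve and its complex conjugate. The vertical segments that close the contour contribute nothing in the limit. Cauchy's formula and~\eqref{eq:Sint} give
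\[
\Big|\sum_i\alpha_if(\sqrt n\alpha_i)-\sum_i\beta_if(\sqrt n\beta_i)\Big|=O\big(\Lambda\sqrt{L/n}\big).
\]
On $\mathcal R$ we have $\re w^2\ge|w|^2/3-70$. We may therefore take $f(w)=(e^{-w^2/B^2}-1)/w$ with $\Lambda=C$, and $f(w)=w^{r-1}e^{-w^2/B^2}$ with $\Lambda=(CB\sqrt r)^r$. This bounds the differences of the sums $\sum_i\chi(\alpha_i)\alpha_i^r$ by $C\sqrt L$ for $r=0$, and by $\sqrt L(CB\sqrt{r/n})^r$ for $r\ge1$.

At most $\sqrt n$ eigenvalues exceed $v_0$. Each contributes at most $n^{-1/2}\sup_v\chi(v)^{1/2}v^r\le n^{-1/2}(B\sqrt{r/n})^r$, where $0^0=1$. So the same bounds hold for $Q_r$. Finally, for $r>\log n$ we simply use $Q_r\le v_0^{r-1}\le\sqrt n\,v_0^r\le(2b_r)^r$.
\end{proof}

\subsection{Close Collision Probabilities Are Hard to Distinguish}

For a finite vector $a\ge0$, let $M_a$ be the law of the following diagram: draw $N\sim\mathsf{Poisson}(p_1(a))$, and then $\lambda\sim\SW^N(a/p_1(a))$. This is a Schur measure in the sense of~\cite{Oko01}.

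\begin{proposition}[Indistinguishability]\label{prop:indist}
There is an absolute constant $c_0>0$ with the following property. Let $a,a'\ge0$ be sorted vectors of equal length that have the same entries above a level $Y>0$. Let $\theta\ge100$ be the sum of the remaining entries of $a$. Suppose that
\[
Y^2\log\theta\le c_0\theta,\qquad|p_1(a)-p_1(a')|\le Y,\qquad|p_r(a)-p_r(a')|\le c_0\theta Y^{r-2}\quad(r\ge2).
\]
Then the total variation distance between $M_a$ and $M_{a'}$ is at most $1/10$.
\end{proposition}

\subsubsection{Measures as Symmetric Functions}

Let $\mathsf s_\lambda$ and $\mathsf p_r$ be the Schur and power sum symmetric functions. Identify $\sum_\lambda u_\lambda\mathsf s_\lambda$ with the measure that gives $\lambda$ the weight $u_\lambda\dim\lambda/|\lambda|!$, and let $\|\cdot\|$ be its $\ell_1$-norm. The map $\mathsf s_\lambda\mapsto\dim\lambda/|\lambda|!$ is a ring homomorphism, and Littlewood--Richardson coefficients are nonnegative~\cite[Chapter I]{Mac95}. So the norm is submultiplicative, and its completion is a commutative Banach algebra.

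Put $J_1=\mathsf p_1-1$, and $J_r=\mathsf p_r$ for $r\ge2$. Since $\mathsf p_r$ is the alternating sum of the hook Schur functions, $\|J_r\|\le2^r/r!$. The Cauchy identity reads
\begin{equation}\label{eq:M}
M_a=e^{-p_1(a)}\sum_\lambda s_\lambda(a)\,\mathsf s_\lambda=\exp\Big(\sum_{r\ge1}\frac{p_r(a)}rJ_r\Big).
\end{equation}
In particular, concatenating vectors multiplies the corresponding elements $M_a$, each of which has norm one. Formula~\eqref{eq:M} also defines $M_A$ for a complex matrix $A$, with $p_r(A)=\Tr A^r$.

\subsubsection{Bounding One Derivative}

\begin{lemma}[Derivative in a Power Sum]\label{lem:deriv}
Let $a\ge0$ have sum $\theta\ge1$ and entries at most $\sqrt\theta/22$. Then $\|J_rM_a\|\le(C/\theta)^{r/2}$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Discard the zero entries. Fix a function $T$ on diagrams with values in $[-1,1]$, and write $\langle T,\cdot\rangle$ for its integral. We must bound the Taylor coefficients of the entire function
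\[
\varphi(x)\triangleq\sum_{r\ge1}\langle T,J_rM_a\rangle x^{r-1},\qquad\text{which satisfies}\quad|\varphi(x)|\le2e^{2|x|}.
\]

\emph{Step 1: divided differences.} For a tuple $I=(i_1,\dots,i_r)$ of distinct indices, let $\varphi[I]$ be the divided difference of $\varphi$ at $a_{i_1},\dots,a_{i_r}$, and let $a_I=\prod_ja_{i_j}$. We claim that for every $r$,
\begin{equation}\label{eq:bessel}
\sum_{|I|=r}a_I\,|\varphi[I]|^2\le r .
\end{equation}
Let $E_{i,j}$ be the matrix units and put $A=\operatorname{diag}(a)+\sum_jt_jE_{i_j,i_{j+1}}$, with $i_{r+1}=i_1$. Then
\[
\det(1-zA)=\prod_i(1-za_i)\cdot\Big(1-\frac{z^rt_1\cdots t_r}{\prod_j(1-za_{i_j})}\Big).
\]
Taking logarithms and using~\eqref{eq:M}, the coefficient of $t_1\cdots t_r$ in $\langle T,M_A\rangle$ is
\[
\sum_{l\ge0}h_l(a_{i_1},\dots,a_{i_r})\,\langle T,J_{r+l}M_a\rangle=\varphi[I],
\]
where $h_l$ are the complete homogeneous symmetric polynomials.

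We compute the same coefficient in a second way. With $T_N=\sum_{|\lambda|=N}T(\lambda)\Pi_\lambda$, formula~\eqref{eq:schur} gives $\langle T,M_A\rangle=e^{-\Tr A}\sum_N\Tr(T_NA^{\otimes N})/N!$. On sequences of operators consider the inner product
\[
(X,Z)\triangleq\E\Tr\big(X_N^\dagger Z_N\,(\operatorname{diag}(a)/\theta)^{\otimes N}\big),\qquad N\sim\mathsf{Poisson}(\theta).
\]
Then $(T,T)\le1$ and $\varphi[I]=(T,Z_I)$, where $Z_I$ is defined as follows. For $r\ge2$,
\[
Z_I=\frac1{a_I}\sum_{l_1,\dots,l_r\text{ distinct}}\ \prod_jE^{(l_j)}_{i_j,i_{j+1}},
\]
with superscripts indicating the copy acted on. For $r=1$, $Z_i=a_i^{-1}\sum_lE_{i,i}^{(l)}-1$.

For $r\ge2$, a term of $(Z_I,Z_{I'})$ vanishes unless both factors put the same matrix units on the same copies. So tuples that are not cyclic rotations of each other are orthogonal. Since $\E[N(N-1)\cdots(N-r+1)]=\theta^r$, we also get $(Z_I,Z_I)=1/a_I$. For $r=1$ the same facts hold because the letter counts are independent Poisson variables. Bessel's inequality now gives~\eqref{eq:bessel}.

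\emph{Step 2: Newton interpolation.} Let $R=\lceil10\sqrt\theta\rceil$. Draw $i_1,\dots,i_R$ without replacement, with probabilities proportional to $a_i$, and let $I_r=(i_1,\dots,i_r)$. The weight not yet drawn is always at least $\theta/2$. Hence $\Pr[I_r=I]\le(2/\theta)^ra_I$, and~\eqref{eq:bessel} gives $\E|\varphi[I_r]|\le\sqrt r\,(2/\theta)^{r/2}$.

Let $|x|=\sqrt\theta/8$, so that $|x-a_i|\le\sqrt\theta/4$ for all $i$. Newton's formula is
\[
\varphi(x)=\sum_{r\le R}\varphi[I_r]\prod_{j<r}(x-a_{i_j})+\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{\varphi(\zeta)}{\zeta-x}\prod_{j\le R}\frac{x-a_{i_j}}{\zeta-a_{i_j}}\,d\zeta .
\]
Each denominator in the integrand has modulus at least $R/2$. So the remainder is at most $4(e^2\sqrt\theta/2R)^R\le4\cdot2^{-R}$. Taking expectations,
\[
|\varphi(x)|\le\sqrt{2/\theta}\sum_{r\ge1}\sqrt r\,(\sqrt2/4)^{r-1}+4\cdot2^{-R}=O(\theta^{-1/2}).
\]
Cauchy's estimate on the circle $|x|=\sqrt\theta/8$ completes the proof.
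\end{proof}

\subsubsection{Interpolating between Two Spectra}

Lemma~\ref{lem:deriv} applies only to genuine spectra, while the straight line between two sequences of power sums involves fractional multiplicities. We therefore follow a long path of genuine spectra near that line, and cancel its oscillations by a truncated exponential.

The \emph{counting function} of $a$ is $\cN_a(v)\triangleq\#\{i:a_i>v\}$ for $v\ge0$. For sorted vectors,
\begin{equation}\label{eq:count}
p_r(a)=\int_0^\infty rv^{r-1}\cN_a(v)\,dv,\qquad\|a-a'\|_1=\int_0^\infty|\cN_a(v)-\cN_{a'}(v)|\,dv .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:indist}]
\emph{The path.} Let $\cN^t=(1-t)\cN_a+t\cN_{a'}$. As $t$ runs from $0$ to $1$, the functions $\lfloor\cN^t\rfloor$ are the counting functions of a finite sequence of sorted vectors leading from $a$ to $a'$. Each coordinate is monotone along this sequence. Join consecutive vectors by segments to get a path $a(u)$, $u\in[0,1]$.

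The counting functions of two consecutive vectors both lie between $\cN^t-1$ and $\cN^t$, where $t$ is the time at which the change occurs. The same then holds on the segment between them. Entries above $Y$ do not move. By~\eqref{eq:count},
\begin{equation}\label{eq:pathclose}
|p_r(a(u))-p_r(a)|\le|p_r(a')-p_r(a)|+Y^r\le
\begin{cases}2Y,&r=1,\\ 2c_0\theta Y^{r-2},&r\ge2.\end{cases}
\end{equation}
By monotonicity of the coordinates, $p_r(a(u))$ has total variation at most $3\theta Y^{r-1}$.

\emph{Higher derivatives.} Let $q=\lceil\log\theta\rceil$ and $1\le j\le q+1$. The entries of $a(u)$ that are at most $Y$ add up to at least $\theta/2$. For small $c_0$ we can greedily form $j$ disjoint groups of them, each with sum in $[\theta/4j,\theta/2j]$, and each satisfying the hypothesis of Lemma~\ref{lem:deriv}. Factor $M_{a(u)}$ over the groups and attach one $J_r$ to each group. This gives
\begin{equation}\label{eq:higher}
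\|J_{r_1}\cdots J_{r_j}M_{a(u)}\|\le\prod_{i\le j}(Cj/\theta)^{r_i/2}.
\end{equation}
Define $G(u)\triangleq\sum_r\big(p_r(a(u))-p_r(a)\big)J_r/r$, so that $M_{a(u)}=e^{G(u)}M_a$. Since $jY^2/\theta\le2c_0$, the bounds~\eqref{eq:pathclose} imply
\[
\sum_r|p_r(a(u))-p_r(a)|\,(Cj/\theta)^{r/2}\le\eta j,\qquad\text{where }\eta=O(\sqrt{c_0}).
\]

\emph{Cancellation.} Let $V(u)\triangleq\sum_{j\le q}\frac{(-G(u))^j}{j!}M_{a(u)}$. Then $V(0)=M_a$, and~\eqref{eq:higher} gives
\[
\|V(1)-M_{a'}\|\le\sum_{j=1}^q\frac{(\eta j)^j}{j!}\le\sum_{j\ge1}(e\eta)^j=O(\eta).
\]
The derivative of $V$ telescopes to $V'(u)=G'(u)\frac{(-G(u))^q}{q!}M_{a(u)}$. Using~\eqref{eq:higher} with $j=q+1$,
\[
\|V(1)-V(0)\|\le\frac{(\eta(q+1))^q}{q!}\sum_{r\ge1}3\theta Y^{r-1}\Big(\frac{C(q+1)}\theta\Big)^{r/2}=O\big(\sqrt{q\theta}\,(e\eta)^q\big)=O(\eta),
\]
because $\sqrt{q\theta}\le e^q$. Thus $\|M_a-M_{a'}\|=O(\sqrt{c_0})$, and we take $c_0$ small.
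\end{proof}

\subsection{Assembling the Hybrid}

Put $g=\gamma/200$, $B=g^{-3/2}$ and $k'=200(k+1/\gamma)$. If the constant in~\eqref{eq:n} is large, then the ratios
\begin{equation}\label{eq:ratios}
\frac L{\gamma^7n},\qquad\frac{k'\sqrt L}{\gamma^5n},\qquad\frac{k'\log k'\log n}{\gamma^4n}
\end{equation}
are as small as we wish. For the last one, use $k'\le400k/\gamma$, the bound $\log^2(2/\gamma)=O(\gamma^{-2})$, and the monotonicity of $n/\log n$. In particular, we may assume that $m\le2g\sqrt n$, $s\le gn$ and $v_0\le g$.

\begin{lemma}[Hybrid Spectrum]\label{lem:hybrid}
Assume~\eqref{eq:n}, and suppose that one diagram fits both $\alpha$ and $\beta$. Then there is a sorted vector $\beta'\ge0$ of length $d$, with $p_1(\beta')\ge1/2$, such that
\begin{enumerate}
\item[(a)] the spectrum $\beta'/p_1(\beta')$ is within distance $\gamma$ of $\beta$;
\item[(b)] $M_{k'\alpha}$ and $M_{k'\beta'}$ are within $1/10$ in total variation.
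\end{enumerate}
\end{lemma}

\begin{proof}
The first condition in~\eqref{eq:fit} gives
\begin{equation}\label{eq:heavy}
\sum_{i\le m}|\alpha_i-\beta_i|\le10m/\sqrt n+2s/n\le22g .
\end{equation}
If $\sum_{i>m}\alpha_i\le\gamma/2$, then $\|\alpha-\beta\|_1\le44g+\gamma\le2\gamma$, and we take $\beta'=\alpha$. From now on assume $\sum_{i>m}\alpha_i>\gamma/2$.

\emph{Construction.} For $i>m$ we have $\alpha_i,\beta_i\le1/m\le v_0$, and $1-\chi(1/m)\le(gB)^{-2}=g$. Therefore $Q_1(\alpha)\ge\gamma/4$ and $Q_0(\alpha)\ge m\gamma/4$. Define $\kappa_0,\kappa_1$ by
\[
\kappa_0Q_0(\beta)=Q_0(\alpha),\qquad\kappa_0\kappa_1Q_1(\beta)=Q_1(\alpha).
\]
By Lemma~\ref{lem:moments} and the first ratio in~\eqref{eq:ratios},
\begin{equation}\label{eq:kappa}
|\kappa_0-1|,\ |\kappa_1-1|\le\frac{CB}\gamma\sqrt{\frac Ln}\le g .
\end{equation}
Writing $[v]$ for the point mass at $v$, consider the positive measure
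\[
\nu\triangleq\sum_i(1-\bar\chi(\alpha_i))\,[\alpha_i]+\kappa_0\sum_i\bar\chi(\beta_i)\,[\kappa_1\beta_i].
\]
It has total mass $d$ and first moment $1$. Let $\beta'$ be the sorted vector of length $d$ with counting function $\lfloor\nu((v,\infty))\rfloor$. For $v\ge2v_0$ we have $\nu((v,\infty))=\cN_\alpha(v)$, so no rounding occurs there. Thus $\beta'$ and $\alpha$ have the same entries above $2v_0$. By~\eqref{eq:count}, rounding changes the $r$-th moment by at most $(2v_0)^r$. In particular $1-2v_0\le p_1(\beta')\le1$.

\emph{Proof of (a).} We compare counting functions in $L^1$. Rounding and normalizing cost at most $4v_0\le4g$. Replacing $\kappa_0$ and $\kappa_1$ by $1$ costs at most $3g$. It remains to compare $\sum_i(1-\bar\chi(\alpha_i))[\alpha_i]$ with $\sum_i(1-\bar\chi(\beta_i))[\beta_i]$.

Replacing $\bar\chi$ by $\chi$ in both sums costs at most $2/n\le g$. Since $v|\chi'(v)|\le1$, the two terms with index $i\le m$ then differ by at most $2|\alpha_i-\beta_i|$. The terms with $i>m$ contribute at most $2g$ in total. By~\eqref{eq:heavy}, the whole cost is at most $54g<\gamma$.

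\emph{Proof of (b).} For $r\ge2$, the $r$-th moment of $\nu$ differs from $p_r(\alpha)$ by $\kappa_0\kappa_1^rQ_r(\beta)-Q_r(\alpha)$. We have $Q_r(\beta)\le\sup_v\bar\chi(v)v^{r-1}\le b_r^{r-1}$ and $B/\sqrt n\le b_r$. So Lemma~\ref{lem:moments} and~\eqref{eq:kappa} give
\[
|p_r(\beta')-p_r(\alpha)|\le\frac{\sqrt L}\gamma(Cb_r)^r+(2v_0)^r .
\]
Put $a=k'\alpha$, $a'=k'\beta'$ and $Y=C'k'v_0$, where $C'\ge2$ is a large absolute constant. Then $|p_1(a)-p_1(a')|\le Y$. Using $b_r^2\le rB^2/n$ and $b_r\le v_0$, we get for $r\ge2$
\[
|p_r(a)-p_r(a')|\le\Big(\frac{Ck'^2\sqrt L}{\gamma^4n}+Y^2\Big)Y^{r-2},\qquad\text{where }Y^2=O\Big(\frac{k'^2\log n}{\gamma^3n}\Big).
\]
The sum $\theta$ of the entries of $a$ that are at most $Y$ satisfies $100\le\gamma k'/2\le\theta\le k'$. The hypotheses of Proposition~\ref{prop:indist} therefore hold when the last two ratios in~\eqref{eq:ratios} are small.
\end{proof}

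\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fit}, with probability at least $1-\delta$ the diagram given to the tester fits the true spectrum, even after the permitted change. By~\eqref{eq:couple}, this also covers corrupted copies. If the true spectrum is in $\cP$, the tester then accepts.

It remains to show that no diagram fits both some $\alpha\in\cP$ and some $\beta$ at distance at least $\epsilon+\gamma$ from $\cP$. Suppose one does, and take $\beta'$ from Lemma~\ref{lem:hybrid}. Its normalization is at distance at least $\epsilon$ from $\cP$.

Consider the following test on a Poisson number $N$ of copies: reject if $N<k$, and otherwise run the given tester on $k$ of them. After averaging over permutations and unitaries, this is a randomized function of the diagram. Under $M_{k'\alpha}$ we have $N\ge k$ with probability at least $0.99$, so the test accepts with probability at least $0.66$. Under $M_{k'\beta'}$ it accepts with probability at most $1/3$. This contradicts Lemma~\ref{lem:hybrid}(b).
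\end{proof}

\section{Conclusion}\label{sec:concl}

With a fixed gap in the distance, and up to an additive $k\log^2k$, every unitarily invariant property can be tested with error $\delta$ from $O(k\sqrt{\log(1/\delta)}+\log(1/\delta))$ copies, by one measurement and without a vote. For mixedness testing neither the gap nor the additive term is needed. We leave open whether the additive term and the factor $\gamma^{-7}$ in front of $k\sqrt{\log(1/\delta)}$ can be removed in general, and whether a similar gain is possible for quantum properties without unitary symmetry.

\end{document}
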